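# On the Average-Case Complexity of Discrete Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Peña and Nilsson proved that, on any prescribed discrete sample space, a search over the feature subsets of size $k$ must be exhaustive if it is always to find the one of minimal Bayes risk. We ask how many subsets must be evaluated for most distributions on that sample space. Let there be two classes and $n$ features with $q$ states each, let $k/n\to\kappa\in(0,1)$, and draw the distribution uniformly from the simplex. We show that $2^{(H+o(1))n}$ risk evaluations find the optimal subset with probability tending to one, where $H$ is the binary entropy of the root $\lambda$ of $\lambda(1-\lambda)=\kappa(1-\kappa)(1-1/q)$. This is an exponentially small fraction of the subsets. For binary features and $k=n/2$, it is about $2^{0.601n}$ out of about $2^n$. We also show that the exponent $H$ is optimal when the evaluations carry independent errors on the scale of the differences between the risks. For error-free evaluations of subsets of size $k$, we prove an exponential lower bound with a smaller exponent.

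**Index Terms**—Feature evaluation and selection, Bayes risk, average-case complexity.

## 1 Introduction

The $k$-optimal problem asks for a subset of $k$ features whose Bayes risk is minimal. Peña and Nilsson [15, Theorem 1] showed that every strict ordering of the Bayes risks that respects inclusion occurs on every prescribed finite sample space. Hence, a search that skips one subset of size $k$ fails for some distribution.

Once the sample space is prescribed, the distributions form a simplex, and we can ask on how much of it the search fails. Every strict ordering that occurs has positive volume, so some failure is unavoidable. Is exhaustive search also needed to succeed on most of the simplex? It may seem so, because the risks of two subsets that differ in many features are almost uncorrelated under a random distribution.

We show that it is not. Let $h$ be the binary entropy, so that there are $2^{(h(\kappa)+o(1))n}$ subsets of size $k\sim\kappa n$. For two classes and features with $q$ states, let

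$$H=h\left(\frac{1-\sqrt{1-4\kappa(1-\kappa)(1-1/q)}}{2}\right)<h(\kappa).$$

For $\kappa=1/2$ and $q=2,3,4$, the value of $H$ is about $0.601$, $0.744$ and $0.811$.

In Section 3, we show that about 88% of the variance of the risks lies in a known space of dimension $2^{(H+o(1))n}$. In Section 4, we use this to solve the $k$-optimal problem with $2^{(H+o(1))n}$ evaluations, exact or noisy, on all but a vanishing fraction of the simplex (Theorem 5). In Section 5, we prove that no method attains a smaller exponent with noisy evaluations, even if it is adaptive and evaluates subsets of any size (Theorem 7). We also prove that exponentially many exact evaluations of subsets of size $k$ are needed (Theorem 8). We do not determine the optimal exponent for exact evaluations.

## 2 Preliminaries

Let $X=(X_1,\dots,X_n)$ be features with $q\ge2$ states each, and let the class $Y$ be binary. The distribution $p$ of $(X,Y)$ is drawn uniformly from the simplex. Lower-case letters denote states, and the Bayes risk of $T\subseteq X$ is $R(T)=\sum_t\min_y p(t,y)$.

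We fix $q$ and $\kappa\in(0,1)$, and let $n\to\infty$ with $k/n\to\kappa$. Let $\mathcal S$ be the family of subsets of size $k$, and let $\operatorname{avg}_S$ denote the average over it. Put $M=|\mathcal S|$, $L=\sqrt{2\ln M}$ and $N=q^{n-k}$. For $i\ge1$, define $\lambda_i\in(0,1/2)$ by $\lambda_i(1-\lambda_i)=\kappa(1-\kappa)(1-q^{-i})$, and put $H_i=h(\lambda_i)$. Then, $H=H_1<H_2<\dots<h(\kappa)$. Moreover, $H\ge h(\kappa)/4$ by concavity, because $\lambda_1\ge\min\{\kappa,1-\kappa\}/4$.

A *method* evaluates subsets, chosen adaptively and possibly at random, and returns a member of $\mathcal S$. An *exact evaluation* of $T$ gives $R(T)$. A *noisy evaluation* adds an independent centered normal error of standard deviation $q^{-n/2}$. By Equation 1 below, this is the order of the difference between the risks of two typical members of $\mathcal S$. Changing the noise by a factor $2^{\pm o(n)}$ changes no exponent, since a method can repeat evaluations or add noise to them.

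We write *whp* for "with probability $1-o(1)$" and *wop* for "with probability $1-e^{-\omega(n)}$". The latter allows union bounds over all subsets and states. The Euclidean norm is $|\cdot|$ and the $L^r$ norm is $\|\cdot\|_r$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. A random variable or vector is *negligible* if its $L^{n^2}$ norm is at most $2^{-cn}$ for large $n$. It then exceeds $2^{-cn/2}$ in size with probability at most $2^{-cn^3/2}$.

*The risks.* Write $p(x,y)=E_{xy}/Z$, where the $E_{xy}$ are independent standard exponential variables with sum $Z$. The variables $\xi_x=(E_{x1}-E_{x0})/\sqrt2$ are independent Laplace variables of variance one. Identify a state $t$ of $T$ with the set of states $x$ that extend it. Let $e_t$ be its indicator vector scaled to unit length, let $z_t=\langle\xi,e_t\rangle$, and let $P_T$ be the projection onto the span of the $e_t$. Define

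$$F_T[\varphi]=q^{-|T|/2}\sum_t\big(\varphi(z_t)-\mathbb E\varphi(z_t)\big),\qquad v_T[\varphi]=q^{-|T|/2}\sum_t\varphi(z_t)e_t,$$

and write $F_T$ for $F_T[\,|\cdot|\,]$. With $\mu_{|T|}=q^{|T|/2}\mathbb E|z_t|$, we have

$$R(T)=\frac12-\frac{q^{n/2}}{\sqrt2\,Z}(F_T+\mu_{|T|}),\qquad Z=\sqrt2\,q^{n/2}(F_X+\mu_n)+Z_0.\tag{1}$$

Here, $Z_0=2\sum_x\min_yE_{xy}$ is a gamma variable of shape $q^n$ that is independent of $\xi$. Thus, the $k$-optimal problem is to maximize $F_S$ over $\mathcal S$. Note that $\mathbb EF_T^2\le1$, and that $\nabla F_T=q^{-|T|/2}\sum_t\operatorname{sign}(z_t)e_t$ is a unit vector with entries $\pm q^{-n/2}$.

For $S,T\in\mathcal S$, put $\rho_{ST}=q^{-|S\triangle T|/2}$. Exactly $q^k/\rho_{ST}$ pairs of states $s,t$ intersect, and $\langle e_s,e_t\rangle=\rho_{ST}$ for these pairs.

Let $\eta_j$ be the orthonormal Hermite polynomials, and write $|z|=\sum_{j\text{ even}}a_j\eta_j(z)$. Then, $a_2^2=1/\pi$ and $\sigma^2:=\sum_{j\ge2}a_j^2=1-2/\pi$.

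*Standard tools.* We write $\xi_x=\sqrt{V_x}\,g_x$, with independent standard exponential $V_x$ and standard normal $g_x$, and regard $V$ as a diagonal matrix. The law of $(\sqrt V,g)$ is log-concave. So, by [13, Sections 1 and 2], every polynomial $f$ of degree at most $d$ in $(\xi,V)$ satisfies

$$\|f\|_r\le C_d\,r^{2d}\|f\|_2\qquad(r\ge2).\tag{2}$$

This also holds conditionally on $V$, and it extends to vectors by Minkowski's inequality. In particular, a polynomial of bounded degree with exponentially small $L^2$ norm is negligible.

By [1], a Lipschitz function $f(\xi)$ with $|\nabla f|\le1$ and $\max_x|\partial_xf|\le\beta$ satisfies

$$\mathbb P(|f-\mathbb Ef|\ge a)\le2\exp(-c\min\{a^2,a/\beta\}).\tag{3}$$

Let $u$ be a vector field that, given $V$, is a polynomial of degree at most $d$ in $\xi$. Put $\mathcal Du=\langle\xi,u\rangle-\sum_xV_x\partial_xu_x$. This is the Gaussian divergence, in $g$, of the field $\sqrt V u$. Integration by parts and the Hermite expansion give

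$$\mathbb E[f\,\mathcal Du\mid V]=\mathbb E[\langle Vu,\nabla f\rangle\mid V],\qquad \mathbb E[(\mathcal Du)^2\mid V]\le(d+1)\,\mathbb E[\langle u,Vu\rangle\mid V]\tag{4}$$

for locally Lipschitz $f$ with polynomially bounded gradient (see [14]). If $u$ depends only on $\xi$, then Equations 2 and 4 give $\|\mathcal Du\|_2\le C\|u\|_2$.

Finally, let $\psi$ be a fixed odd polynomial and $S\in\mathcal S$. Given $V$, the $\psi(z_s)$ are independent and centered. So, for affine functions $B_s$ of $V$, Equation 2 gives

$$\mathbb E\Big(\sum_sB_s\psi(z_s)\Big)^2\le C\sum_s\mathbb EB_s^2.\tag{5}$$

Taking $B_s=\langle e_t,(V-I)e_s\rangle$, whose variance is $\sum_xe_t(x)^2e_s(x)^2$, and summing over $t$, we obtain

$$\mathbb E\,|P_T(V-I)v_S[\psi]|^2\le C/N\qquad(T\in\mathcal S).\tag{6}$$

## 3 On the Bayes Risks of a Random Distribution

We begin with the size of the optimum. To first order, it is what it would be if the $F_S$ were independent, as in the random energy model [5].

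**Theorem 1:** Let $\varphi$ be a fixed polynomial plus a multiple of $|z|$, with variance $v>0$ under the standard normal law. For fixed $a>0$, $\mathbb P(\pm F_S[\varphi]\ge aL)=M^{-a^2/v+o(1)}$. Moreover, for every $\varepsilon>0$, whp $\max_{S\in\mathcal S}F_S\ge(\sigma-\varepsilon)L$.

*Proof:* The $z_s$ are independent, tend in law to a standard normal variable, and satisfy $\mathbb Ee^{|z_s|}\le4$. Truncating the summands at $|z_s|\le n^2$ changes $F_S[\varphi]$ by $o(1)$ wop. After truncation, the logarithmic moment generating function at $\theta=O(\sqrt n)$ is $(v+o(1))\theta^2/2+O(n^Cq^{-k/2})$. The Gärtner–Ellis theorem gives the first claim.

Choose greedily $M^{1-o(1)}$ members of $\mathcal S$ that contain the first $\lceil\sqrt n\rceil$ features and pairwise satisfy $|S\setminus T|\ge\sqrt n$. Let $S,T$ be two of them. For intersecting states, write $z_s=y+y'$ and $z_t=y+y''$, where $y$ is the contribution of $s\cap t$ and has variance $\rho_{ST}$. The variable $y'$ is symmetric and has uniformly bounded density. So, $f(b)=\mathbb E|b+y'|$ satisfies $0\le f(b)-f(0)\le Cb^2$. Hence,

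$$0\le\operatorname{Cov}(|z_s|,|z_t|)=\operatorname{Var}f(y)\le C\rho_{ST}^2,$$

and $0\le\operatorname{Cov}(F_S,F_T)\le C\rho_{ST}=o(1)$.

Group the terms of $F_S+F_T$ by the state of the first $\lceil\sqrt n\rceil$ features. This gives a normalized sum of $q^{\lceil\sqrt n\rceil}$ independent, identically distributed variables with uniformly bounded exponential moments near zero. Its logarithmic moment generating function at $\theta=O(\sqrt n)$ is therefore $(\sigma^2+o(1))\theta^2+o(1)$. Thus,

$$\mathbb P(F_S\ge aL,\ F_T\ge aL)\le M^{-2a^2/\sigma^2+o(1)}.$$

For $a<\sigma$, the second moment method gives $\mathbb P(\max_SF_S\ge aL)\ge e^{-o(n)}$. Equation 3 applies to $\max_SF_S$ with $\beta=q^{-n/2}$, and shows that whp $\max_SF_S\ge aL-o(\sqrt n)$. □

We now find the structure that the correlations retain. Let $\mathcal A$ be the set of real matrices indexed by $\mathcal S$ whose entries depend only on $|S\cap T|$. This is the algebra of the Johnson scheme [4]. It is commutative, and it is spanned by at most $n+1$ mutually orthogonal projections with sum $I$. For $\alpha>0$, let $\Pi_\alpha$ be the sum of those whose rank is at most $2^{\alpha n}$. It fixes the constant vectors, and its rank $D$ is at most $(n+1)2^{\alpha n}$. Since its diagonal is constant,

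$$\sum_T\Pi_\alpha(S,T)^2=D/M,\qquad|\Pi_\alpha(S,T)|\le D/M.\tag{7}$$

We apply $\Pi_\alpha$ to families of scalars or vectors indexed by $\mathcal S$. The next proof uses Schumacher's typical subspace argument [16].

**Theorem 2:** Fix $i\ge1$. If $\alpha>H_i$, then $((I-\Pi_\alpha)F[\eta_{i+1}])_S$ is negligible. If $\alpha<H_i$, then $(\Pi_\alpha F[\eta_{i+1}])_S$ and $(\Pi_\alpha v[\eta_i])_S$ are negligible. The constant $c$ depends only on $q$, $\kappa$ and a lower bound for $|\alpha-H_i|$.

*Proof:* By Equation 2 and symmetry, it suffices to bound the second moments on average over $S$. Suppose first that the $\xi_x$ are standard normal. Then, both families have the Gram matrix $K=(\rho_{ST}^i)$.

Take unit vectors $y_0,y_1\in\mathbb R^2$ with inner product $q^{-i/2}$. Let $y_S$ be the tensor product with factor $y_1$ for the features in $S$ and $y_0$ for the rest. The Gram matrix of the $y_S$ is also $K$. Let

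$$B=(1-k/n)\,y_0y_0^\top+(k/n)\,y_1y_1^\top.$$

Its trace and determinant show that its eigenvalues tend to $\lambda_i$ and $1-\lambda_i$. A binomial variable with parameters $n$ and $k/n$ equals $k$ with probability at least $1/(n+1)$. Hence, $\operatorname{avg}_Sy_Sy_S^\top\preceq(n+1)B^{\otimes n}$.

Put $\gamma=|\alpha-H_i|/2$, and let $\Theta$ be the spectral projection of $B^{\otimes n}$ for the interval $[2^{-(H_i+\gamma)n},2^{-(H_i-\gamma)n}]$. Hoeffding's inequality gives $\operatorname{tr}((I-\Theta)B^{\otimes n})\le2^{-cn}$, with $c$ as claimed because $\lambda_i\ge\lambda_1$. Write $K=K'+K''$, where $K'$ and $K''$ are the Gram matrices of the $\Theta y_S$ and the $(I-\Theta)y_S$. Both lie in $\mathcal A$, and

$$\operatorname{tr}K''\le M2^{-cn},\qquad\operatorname{rank}K'\le2^{(H_i+\gamma)n},\qquad K'\preceq(n+1)M2^{-(H_i-\gamma)n}I.$$

If $\alpha>H_i$, then the rank bound gives $(I-\Pi_\alpha)K'=0$. If $\alpha<H_i$, then $\operatorname{tr}(\Pi_\alpha K')\le(n+1)^2M2^{-\gamma n}$. This settles the normal case.

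To pass to Laplace variables, let

$$m_j(s)=\binom Nj^{-1/2}\sum_{A\subseteq s,\ |A|=j}\ \prod_{x\in A}\xi_x.$$

Under either law, $\mathbb Em_j(s)^2=1$, $\mathbb E\eta_j(z_s)^2=1+O(1/N)$ and

$$\mathbb E[\eta_j(z_s)m_j(s)]=\left(j!\tbinom NjN^{-j}\right)^{1/2}=1+O(1/N).$$

So, replacing $\eta_j(z_s)$ by $m_j(s)$ changes each member of our families by $O(N^{-1/2})$ in $L^2$. The inner products of the $m_j(s)$ are the same under both laws, and projections do not increase the average squared error. □

Put $G_S=a_2F_S[\eta_2]$. This component carries asymptotically a fraction $1/(\pi-2)\approx0.876$ of the variance of $F_S$. By the theorem above, a projection with $H<\alpha<H_3$ preserves $G$ and removes each higher component.

To identify the optimum from noisy evaluations, we also need it to be separated from the other subsets.

**Theorem 3:** For every $\gamma>0$, whp the largest $F_S$, $S\in\mathcal S$, exceeds all the others by at least $2^{-\gamma n}$.

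*Proof:* Let $u_S=v_S[\eta_1]=q^{-k/2}P_S\xi$ and $\Gamma_S=F_S-\max_{T\in\mathcal S\setminus\{S\}}F_T$. Wop, $\langle u_S,\nabla F_S\rangle=\sqrt{2/\pi}+o(1)$, whereas for all $T\ne S$,

$$\langle u_S,\nabla F_T\rangle\le q^{-k/2}|P_{S\cap T}\xi|\le q^{-1/2}+o(1).$$

By Equation 6, wop $\langle Vu_S,\nabla\Gamma_S\rangle\ge1/20$. In particular, $\Gamma_S\ne0$ wop, because a Lipschitz function has zero gradient almost everywhere on a level set.

Let $\theta=2^{-\gamma n}$ and $f_S=\min\{1,\max\{0,\Gamma_S/\theta\}\}$. At most one $f_S$ is nonzero. Summing Equation 4 over $S$ gives

$$\frac1{20\theta}\sum_S\mathbb P(0<\Gamma_S<\theta)\le\mathbb E\max_S|\mathcal Du_S|+o(1).$$

The right side is at most $n^C$, by Equation 2 with $r=n$. □

## 4 On Avoiding the Exhaustive Search

In this section, we estimate $\Pi_\alpha F$ from random evaluations and use it to shortlist subsets. It is not enough that $\Pi_\alpha F$ be close to $G$ for most subsets, since the optimal subset is exceptional. The following auxiliary theorem handles this difficulty.

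**Theorem 4:** Let $H<\alpha<H_3$, $D=\operatorname{rank}\Pi_\alpha$, $\Psi=\Pi_\alpha F-G$ and $\gamma>0$. For every $S\in\mathcal S$ and every event $\mathcal E$ determined by $P_S\xi$,

$$\mathbb P(\mathcal E,\ |\Psi_S|>1)\le2^{\gamma n}(D/M)\,\mathbb P(\mathcal E)+e^{-\omega(n)}.$$

*Proof:* Call $T\in\mathcal S$ near if $|T\setminus S|\le\zeta n$, and far otherwise. Fix $\zeta>0$ so small that at most $(M/D)^{1/2}$ subsets are near. Let $J$ be a large multiple of four, to be fixed below, and let $\varphi=|\cdot|-\sum_{j\le J}a_j\eta_j$.

By Theorem 2, $\Psi_S-(\Pi_\alpha F[\varphi])_S$ is negligible. By Theorem 1, wop $|F_T[\varphi]|\le n$ for all $T\in\mathcal S$. So, the near subsets contribute $o(1)$ by Equation 7. It remains to bound

$$\Psi'=\sum_{T\text{ far}}\Pi_\alpha(S,T)F_T[\varphi].$$

Condition on $V$ and $P_S\xi$. The $z_t$ are then jointly normal, with means

$$m_t=\sum_s\frac{\langle e_t,Ve_s\rangle}{\langle e_s,Ve_s\rangle}z_s,$$

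and with some variances $\tau_t$ and correlations $r_{tt'}$. Wop, $\max_xV_x\le n^2$, and $\langle e_t,Ve_t\rangle$ is exponentially close to one for every state of every member of $\mathcal S$. In that case, for states $t$ of $T$ and $t'$ of $T'$,

$$0\le\operatorname{Cov}(m_t,m_{t'}\mid V)\le2n^4\langle e_t,P_Se_{t'}\rangle.$$

The last inner product is either zero or $q^{-(|T\setminus S|+|T'\setminus S|+|S\cap(T\triangle T')|)/2}$. So, it is at most $\rho_{TT'}$, and at most $q^{-\zeta n}$ for far subsets. Therefore, wop the conditioning values are such that, for all far $T,T'$,

$$|m_t|+|\tau_t-1|\le\beta,\qquad|r_{tt'}|\le4n^4\rho_{TT'},\qquad\sum_{t'}r_{tt'}^2\le C,\tag{8}$$

where $\beta=2^{-cn}$ does not depend on $J$. The last bound is Bessel's inequality, since the $z_{t'}$ of a single $T'$ are independent given $V$. Assume Equation 8 from now on.

Expand $\varphi(m_t+\sqrt{\tau_t}\,y)=\sum_jd_{tj}\eta_j(y)$, so that $\sum_jd_{tj}^2\le C$. Let $\Phi(m,\tau)=\mathbb E\varphi(m+\sqrt\tau\,y)$ for standard normal $y$. Then,

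$$d_{tj}=\tau_t^{j/2}(j!)^{-1/2}\,\partial_m^j\Phi(m_t,\tau_t).$$

We have $\partial_\tau\Phi=\frac12\partial_m^2\Phi$, and $\partial_m^i\Phi(0,1)=0$ for $i\le J$. So, Taylor's theorem gives $|d_{tj}|\le C\beta^{J/4}$ for $j\le J/2$. Averaging $d_{t0}$ also gives $|\mathbb E\varphi(z_t)|\le C\beta^{J/4}+e^{-\omega(n)}$ for the centering constants. Thus, these constants and the terms with $j\le J/2$ contribute at most $CMq^{k/2}\beta^{J/4}$ to the conditional $L^2$ norm of $\Psi'$. This is less than $1/M$ if $J$ is large.

By Equation 8, the terms with $j>J/2$ have conditional second moment at most

$$C\sum_{T,T'\text{ far}}|\Pi_\alpha(S,T)\Pi_\alpha(S,T')|\;q^{-k}\sum_{t,t'}|r_{tt'}|^{J/2}\le n^C\sum_{T,T'}|\Pi_\alpha(S,T)\Pi_\alpha(S,T')|\,\rho_{TT'}^{J/2-2}.$$

The symmetric matrix $(\rho_{TT'}^{J/2-2})$ has row sums at most $(1+q^{1-J/4})^n$, which is at most $2^{\gamma n/2}$ if $J$ is large. By Equation 7, the conditional second moment of $\Psi'$ is then at most $n^C2^{\gamma n/2}D/M$. Apply Chebyshev's inequality and integrate over $\mathcal E$. □

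Table 1 describes our method, which we call project and check (PC).

**TABLE 1**
Project and check (PC) method, with parameter $\delta$

1. Set $\alpha=H+\delta/4$, $D=\operatorname{rank}\Pi_\alpha$ and $Q=n^4D$.
2. Draw $T_0,\dots,T_Q$ independently and uniformly from $\mathcal S$, and obtain their evaluations $r_0,\dots,r_Q$.
3. Give each $S\in\mathcal S$ the score $\hat r(S)=(M/Q)\sum_{i=1}^Q\Pi_\alpha(S,T_i)(r_i-r_0)$.
4. Shortlist the $\lceil2^{(H+\delta/2)n}\rceil$ subsets with the smallest scores.
5. Evaluate each of them $\lceil2^{\delta n/4}\rceil$ times, and return the one with the smallest average.

**Theorem 5:** Let $0<\delta<H_3-H$. For large $n$, PC makes at most $2^{(H+\delta)n}$ evaluations, all of subsets of size $k$. Whether they are exact or noisy, PC solves the $k$-optimal problem whp.

*Proof:* The count follows from $D\le(n+1)2^{\alpha n}$.

Whp, $q^n\le Z\le3q^n$, $|F_T|\le n$ for all $T\in\mathcal S$, and the error in $r_0$ is at most $nq^{-n/2}$. Condition on such $p$, $T_0$ and $r_0$, and multiply all scores by $-\sqrt2Zq^{-n/2}$. By Equation 1, the rescaled score of $S$ is an average of $Q$ independent terms whose mean is $(\Pi_\alpha F)_S$ plus a constant common to all $S$. By Equation 7, their $\ell$-th absolute moments are at most $\ell!(Cn)^\ell D^{\ell-1}$ for $\ell\ge2$. By Bernstein's inequality, whp every rescaled score is within one of its mean.

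Let $S^*$ maximize $F_S$, and let $\varepsilon\le10^{-3}$ and $\gamma\le\delta/8$ be positive. The function $|z|-a_2\eta_2(z)/2$ has variance $1-11/(4\pi)$ under the normal law. So, by Theorem 1 and a union bound, whp

$$F_{S^*}\ge(\sigma-\varepsilon)L,\qquad F_{S^*}-G_{S^*}/2\le\big(\sqrt{1-11/(4\pi)}+\varepsilon\big)L.$$

These inequalities give $G_{S^*}\ge0.495L$. By Theorems 1 and 4, the probability that some $S$ has both $F_S\ge(\sigma-\varepsilon)L$ and $|\Psi_S|>1$ is at most

$$M^{1-(1-\varepsilon/\sigma)^2+o(1)}\,2^{\gamma n}D/M+o(1).$$

This tends to zero for small $\varepsilon$ and $\gamma$, because $\alpha<h(\kappa)$. Hence, whp $|\Psi_{S^*}|\le1$.

Consequently, whp every $S$ with $\hat r(S)\le\hat r(S^*)$ has $(\Pi_\alpha F)_S\ge0.495L-3$. It then has either $G_S\ge0.49L$ or $|\Psi_S|>1$. By Theorem 1, the expected number of subsets of the first kind is

$$M^{1-0.49^2\pi+o(1)}\le M^{0.246}\le2^{Hn}.$$

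By Theorem 4, the expected number of the second kind is at most $2^{\gamma n}D+o(1)$. Both numbers are $o(2^{(H+\delta/2)n})$, so whp $S^*$ is shortlisted.

Finally, whp all the rescaled averages in line 5 have errors of at most $n2^{-\delta n/8}$. By Theorem 3 with exponent $\delta/9$, PC returns $S^*$ whp. □

The results in [3], [17], [6, Theorem 32.1] and [15] concern the worst case. Branch and bound methods [12], [8] can skip subsets of size $k$ by using monotonicity, but their savings depend on the instance. Uniform priors on discrete problems go back to Hughes [10], and they are used in [2] to study estimation errors in feature selection. We know of no earlier proof that, under such a prior, the $k$-optimal problem can be solved with an exponent below $h(\kappa)$.

Lines 2 and 3 of PC adapt the low-degree algorithm in [11], and optimizing such a fit is the idea in [9]. Those works rely on the target being well approximated by a low-degree function. Here, about 12% of the variance is never learned, and Theorem 4 is what allows PC to find the exact optimum nevertheless.

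## 5 On the Optimality of PC

To prove a lower bound, we construct for each $S$ a perturbation of $\xi$ that improves $S$ but has very little effect on any given evaluation, on average over $S$. Averaging over a hidden solution is familiar from statistical query lower bounds [7], and the integration by parts that we use is that of Stein's method [14].

Fix an even $J\ge2$. Put $\varphi_J=\sum_{2\le j\le J}a_j\eta_j$, $\sigma_J^2=\sum_{2\le j\le J}a_j^2$ and $A_S=F_S[\varphi_J]$. In this section, $C$ and the meaning of "large $n$" may depend on $J$, but $c$ does not.

**Theorem 6:** Let $0<\alpha<H$. There are vector fields $w_S$, polynomial in $\xi$ of degree less than $J$, and numbers $b(S,T)\ge0$ such that

(a) $\mathcal Dw_S-A_S$ and $\langle Vw_S,\nabla A_S\rangle-\sigma_J^2$ are negligible, and

(b) for every $T\subseteq X$, $\|\langle Vw_S,\nabla F_T\rangle\|_{n^2}\le n^Cb(S,T)$ and $\operatorname{avg}_Sb(S,T)^2\le C2^{-\alpha n}$.

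*Proof:* Let $\psi=\sum_{2\le j\le J}a_j\eta_{j-1}/\sqrt j$. This polynomial is odd, and $z\psi-\psi'=\varphi_J$. Put $v_S=v_S[\psi]$.

The space of functions of $x$ is an orthogonal sum of subspaces indexed by $U\subseteq X$. The subspace of $U$ is the tensor product of the zero-sum functions for the features in $U$ and the constants for the rest. It has dimension $(q-1)^{|U|}$, and $P_T$ projects onto the sum over $U\subseteq T$. Let

$$\nu(U)=q^{-k}(q-1)^{|U|}\operatorname{avg}_S1_{\{U\subseteq S\}}.$$

Let $\Theta$ project onto the sum of the subspaces with $\nu(U)\le2^{-\alpha n}$. Define

$$u_S=\Theta v_S,\qquad w=(I-\Pi_\alpha)u.$$

*Part (a).* The distribution $\nu$ arises by drawing $S$ uniformly and keeping each of its features with probability $1-1/q$. So, it is at most $n+1$ times the product distribution of density $(k/n)(1-1/q)$. The limit $\theta=\kappa(1-1/q)$ satisfies $\theta(1-\theta)\ge\lambda_1(1-\lambda_1)$, and thus $h(\theta)\ge H>\alpha$. At most $2^{\alpha n}$ sets have $\nu(U)>2^{-\alpha n}$. By Hoeffding's inequality, their total mass is at most $2^{-cn}$.

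This mass times $\mathbb E\psi(z_s)^2$ equals $\mathbb E|v_S-u_S|^2$, by symmetry. Together with Theorem 2, this shows that

$$v_S-w_S=(v_S-u_S)+\Theta(\Pi_\alpha v)_S$$

is negligible. By Equations 2 and 4, so are $\mathcal D(v_S-w_S)$, $V(v_S-w_S)$ and $\langle V(v_S-w_S),\nabla A_S\rangle$. So, it suffices to prove (a) for $v_S$. With $\bar V_s=\langle e_s,Ve_s\rangle$,

$$\mathcal Dv_S=q^{-k/2}\sum_s\big(\varphi_J(z_s)+(1-\bar V_s)\psi'(z_s)\big),\qquad\langle Vv_S,\nabla A_S\rangle=q^{-k}\sum_s\bar V_s\psi(z_s)\varphi_J'(z_s).$$

The summands are independent and $\operatorname{Var}\bar V_s=1/N$. Hence, $\mathcal Dv_S-A_S$ has mean zero and variance $O(1/N)$. The second expression has mean $\sigma_J^2+O(N^{-1/2})$ and variance $O(q^{-k})$. Equation 2 gives (a).

*Part (b), the norm.* Fix $T$. Let $\epsilon_t=\operatorname{sign}(z_t)$, and let $\mathbb E_t$ average over the block of variables $(\xi_x,V_x)_{x\in t}$. For a polynomial field $y$, put

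$$\Lambda_t(y)=\langle Ve_t,y\rangle,\qquad W(y)=q^{-|T|/2}\sum_t\mathbb E_t[\epsilon_t\Lambda_t(y)].$$

Define

$$b(S,T)^2=\mathbb EW(w_S)^2+q^{-|T|}\sum_t\mathbb E\Lambda_t(w_S)^2.$$

With $\Xi_t=(I-\mathbb E_t)[\epsilon_t\Lambda_t(w_S)]$, we have

$$\langle Vw_S,\nabla F_T\rangle=W(w_S)+q^{-|T|/2}\sum_t\Xi_t.$$

The first term is a polynomial, so Equation 2 applies to it.

For the second, let $\mathcal B$ be a set of blocks, and consider $\sum_{t\in\mathcal B}\mathbb E_{\mathcal B\setminus\{t\}}\Xi_t$. Given the blocks outside $\mathcal B$, its summands are independent and centered. By the Marcinkiewicz–Zygmund inequality, its $L^r$ norm is at most

$$C\sqrt r\,\Big(\sum_t\|\Lambda_t(w_S)\|_r^2\Big)^{1/2}.$$

Put each block in $\mathcal B$ independently with probability $\theta$, average the sum over $\mathcal B$, and divide by $\theta$. Every monomial of $\Lambda_t(w_S)$ involves at most $J$ blocks. So, the result is a polynomial in $\theta$ of degree at most $J$, whose value at zero is $\sum_t\Xi_t$. Interpolating at $J+1$ fixed points of $[1/2,1]$ shows that $\|\sum_t\Xi_t\|_r$ obeys the same bound with a larger $C$. Equation 2 now gives the first claim in (b).

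*Part (b), the average.* By Equation 4, $\mathbb EW(w_S)=\mathbb E[F_T\,\mathcal Dw_S]$. The Gram matrix of the $\mathcal Du_S$ lies in $\mathcal A$ and has trace at most $CM$. On the range of $I-\Pi_\alpha$, its eigenvalues have multiplicity greater than $2^{\alpha n}$. So, the Gram matrix of the $\mathcal Dw_S$ has norm at most $CM2^{-\alpha n}$. Since $\mathbb EF_T^2\le1$,

$$\operatorname{avg}_S(\mathbb EW(w_S))^2\le C2^{-\alpha n}.$$

It remains to average $\operatorname{Var}W$ and $q^{-|T|}\sum_t\mathbb E\Lambda_t^2$. Both are nonnegative quadratic forms in the field, and $I-\Pi_\alpha$ is a projection. So, we may replace $w_S$ by $u_S$.

Let $B_{ts}=\langle Ve_t,\Theta e_s\rangle$, so that $\Lambda_t(u_S)=q^{-k/2}\sum_sB_{ts}\psi(z_s)$. Separating means and variances gives

$$\Sigma_S:=q^{-|T|-k}\sum_{s,t}\mathbb EB_{ts}^2\le q^{-|T|-k}\operatorname{tr}(P_T\Theta P_S)+q^{-n}.$$

By the definition of $\Theta$,

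$$\operatorname{avg}_S\Sigma_S\le(2/q)^{|T|}2^{-\alpha n}+q^{-n}\le2\cdot2^{-\alpha n}.$$

Equation 5 gives $q^{-|T|}\sum_t\mathbb E\Lambda_t(u_S)^2\le C\Sigma_S$.

Finally, $W(u_S)=q^{-(|T|+k)/2}\sum_sW_s$, where $W_s=\sum_t\mathbb E_t[\epsilon_tB_{ts}\psi(z_s)]$. The factor $\epsilon_tB_{ts}$ depends only on the block $t$ and has mean zero. Thus, $W_s$ depends only on $(\xi_x)_{x\in s}$, and the $W_s$ are independent. Let $z_{s,t}$ be the contribution of $s\cap t$ to $z_s$. We may replace $\psi(z_s)$ in the $t$-th term by $\psi(z_s)-\psi(z_s-z_{s,t})$, whose $L^2$ norm is at most $C\|z_{s,t}\|_2$. As $\sum_t\|z_{s,t}\|_2^2=1$, the Cauchy–Schwarz inequality gives

$$\|W_s\|_2\le C\sum_t\|B_{ts}\|_2\|z_{s,t}\|_2\le C\Big(\sum_t\mathbb EB_{ts}^2\Big)^{1/2}.$$

Hence, $\operatorname{Var}W(u_S)\le C\Sigma_S$. □

We can now show that the exponent in Theorem 5 is the right one for noisy evaluations.

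**Theorem 7:** For every $\delta\in(0,H)$ there is $\varepsilon'>0$ with the following property. If a method makes at most $2^{(H-\delta)n}$ noisy evaluations, of subsets of any sizes, then whp the Bayes risk of its output exceeds $\min_{S\in\mathcal S}R(S)$ by at least $\varepsilon'\sqrt n\,q^{-n/2}$. In particular, it solves the $k$-optimal problem with probability $o(1)$.

*Proof:* Fix the internal randomness of the method, and let it evaluate its output $\hat S$ at the end. Condition also on a value $Z_0\ge q^n/2$, which holds whp. Apply Theorem 6 with $\alpha=H-\delta/2$.

Let an evaluation of $T$ charge each $S\in\mathcal S$ the amount $b(S,T)^2+b(S,X)^2+1_{\{S=T\}}$. Say that $S$ is *reached* when the method chooses an evaluation that brings its total charge above $2^{-\delta n/4}$. The output is always reached. In every run, the average total charge is at most $C2^{-\delta n/2}$. So, at most $CM2^{-\delta n/4}$ subsets are reached.

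Fix $S$, write $A=A_S$, and let $f(\xi)$ be the probability, over the errors, that $S$ is reached. This is a Lipschitz function of $\xi$. By Equation 1, the derivative of $q^{n/2}R(T)$ along $Vw_S$ is

$$d_T=-\frac{q^n}{\sqrt2\,Z}\Big(\langle Vw_S,\nabla F_T\rangle-(1-2R(T))\langle Vw_S,\nabla F_X\rangle\Big).$$

Let $\Gamma=\max_T|\langle Vw_S,\nabla F_T\rangle|/b(S,T)$, with $0/0=0$. Then, $\|\Gamma\|_{n^2}\le n^C$ by Theorem 6, and $d_T^2\le4\Gamma^2(b(S,T)^2+b(S,X)^2)$.

Let $T_i$ be the subsets evaluated before $S$ is reached, and let $\chi_i$ be their standardized errors. Differentiating the normal densities of the answers gives

$$\langle Vw_S,\nabla f\rangle=\mathbb E\Big[1_{\{S\text{ is reached}\}}\sum_i\chi_id_{T_i}\ \Big|\ \xi\Big].$$

Given $\xi$, the sum is a stopped martingale with second moment at most $4\Gamma^22^{-\delta n/4}$. Therefore, $\langle Vw_S,\nabla f\rangle$ is negligible.

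Apply Equation 4 to the field $w_S$ and the function $fA^{2r-1}$, and use Theorem 6(a). For $1\le r\le n$, we obtain

$$\big|\mathbb EfA^{2r}-(2r-1)\sigma_J^2\,\mathbb EfA^{2r-2}\big|\le\mathbb E\big[\Delta\,(|A|^{2r-1}+|A|^{2r-2})\big]\tag{9}$$

with a negligible $\Delta\ge0$. By Hölder's inequality and Equation 2, the event $\Delta>2^{-cn/2}$ contributes at most $e^{O(n\log n)}2^{-cn^3/4}$ to the right side. Since $\|A\|_{2r}\ge1/2$, the right side is therefore at most $2^{-cn}\mathbb EA^{2r}$, with a smaller $c$.

Let $\gamma_r=(2r-1)!!\,\sigma_J^{2r}$. Equation 9 also holds for $f=1$, and then induction gives $\mathbb EA^{2r}\le2\gamma_r$. Dividing Equation 9 by $\gamma_r$ and summing over $r$ now gives

$$\mathbb EfA^{2r}\le\gamma_r\,(\mathbb Ef+2^{-cn}).$$

For $0<a<\sigma$, take $r=\lfloor a^2\sigma^{-2}\ln M\rfloor$. Since $\gamma_r\le\sqrt2\,(2r\sigma^2/e)^r$, Markov's inequality gives

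$$\mathbb P(S\text{ is reached},\ A_S\ge aL)\le CM^{-a^2/\sigma^2}\big(\mathbb P(S\text{ is reached})+2^{-cn}\big).$$

Summing over $S$,

$$\mathbb P(A_{\hat S}\ge aL)\le CM^{1-a^2/\sigma^2}2^{-cn}.\tag{10}$$

The constant $c$ depends on neither $J$ nor $a$. Choose $\varepsilon>0$ so that the right side tends to zero for $a=\sigma-2\varepsilon$. Then, choose $J$ with $\sigma^2-\sigma_J^2<\varepsilon^2$. By Theorem 1, whp $F_S-A_S<\varepsilon L$ for all $S$. Thus, whp $F_{\hat S}<(\sigma-\varepsilon)L$, whereas $\max_SF_S\ge(\sigma-\varepsilon/2)L$. Equation 1 completes the proof. □

The errors were used only to bound the derivative of $f$. Without errors, we can instead correct the perturbation so that it leaves the answers unchanged, at a cost in the exponent.

**Theorem 8:** There is $c_1>0$, depending only on $q$ and $\kappa$, such that a method that makes at most $Q=2^{c_1n}$ exact evaluations, all of subsets of size $k$, solves the $k$-optimal problem with probability $o(1)$.

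*Proof:* Again, fix the internal randomness and let the method evaluate its output. Choose $\zeta>0$ so that each $T\in\mathcal S$ has $|S\setminus T|\le\zeta n$ for at most $\sqrt M$ subsets $S\in\mathcal S$. Now say that $S$ is reached when the method first chooses such a $T$. At most $(Q+1)\sqrt M$ subsets are reached.

Fix $S$, and take $v_S$ and $w_S$ from the proof of Theorem 6 with $\alpha=H/2$. By symmetry, $b(S,X)$ does not depend on $S$, so $\langle Vw_S,\nabla F_X\rangle$ is negligible. If $|S\setminus T|>\zeta n$, then $\mathbb E|P_Tv_S|^2\le Cq^{-\zeta n}$. By Equation 6 and the negligibility of $V(v_S-w_S)$, it follows that $\|P_TVw_S\|_2\le2^{-cn}$.

Let $\mathcal Q$ range over the lists of at most $Q$ members $T$ of $\mathcal S$ with $|S\setminus T|>\zeta n$. Let $P_{\mathcal Q}$ project onto the sum of the ranges of their $P_T$, and put $y_{\mathcal Q}=P_{\mathcal Q}Vw_S$. The $P_T$ commute, so $\|y_{\mathcal Q}\|_2\le\sqrt Q\,2^{-cn}$. All coordinates of $y_{\mathcal Q}$ have the same law, by symmetry under relabeling the states of each feature. With $r_0=n^2Q$, Equation 2 therefore gives

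$$\big\|\max_{\mathcal Q,x}q^{n/2}|y_{\mathcal Q}(x)|\,\big\|_{r_0}\le(nQ)^C2^{-cn}.$$

Let $\Omega$ be the event $\sum_xV_x^{-1}\le n^2q^n$. It holds whp, by Markov's inequality after discarding the event $\min_xV_x<q^{-2n}$. On $\Omega$, Equation 4 bounds the second moment of $\mathcal D(V^{-1}y_{\mathcal Q})$ given $V$ by $Cn^2q^n\,\mathbb E[\max_xy_{\mathcal Q}(x)^2\mid V]$. The conditional form of Equation 2 then gives

$$\big\|1_\Omega\max_{\mathcal Q}|\mathcal D(V^{-1}y_{\mathcal Q})|\,\big\|_{r_0}\le(nQ)^C2^{-cn}.$$

Both bounds are at most $2^{-cn/2}$ if $c_1$ is small enough, depending on $J$.

Consider the event that $S$ is reached and that the evaluations made before are exactly $\mathcal Q$. It is determined by $P_{\mathcal Q}\xi$ and $Z$. Let $f_{\mathcal Q}$ be its probability over $Z_0$. By Equation 1, this is a function of $P_{\mathcal Q}\xi$ and $F_X$. These events are disjoint, and the Fisher information of $Z_0$ for a shift is $1/(q^n-2)$. Hence,

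$$\sum_{\mathcal Q}\left|\frac{\partial f_{\mathcal Q}}{\partial F_X}\right|\le\sqrt{\frac{2q^n}{q^n-2}}\le2.$$

Apply Equation 4 to the field $w_S-V^{-1}y_{\mathcal Q}$ and the function $1_\Omega f_{\mathcal Q}A_S^{2r-1}$. The derivative is taken along $(I-P_{\mathcal Q})Vw_S$, which leaves $P_{\mathcal Q}\xi$ fixed. So, we may integrate by parts within each affine fiber of $P_{\mathcal Q}$, and no regularity in $P_{\mathcal Q}\xi$ is needed.

Summing over $\mathcal Q$ and using the bounds above gives Equation 9 for $f=1_\Omega\sum_{\mathcal Q}f_{\mathcal Q}$. Equation 10 follows on $\Omega$ as before. Choose $\varepsilon$, then $J$, and then $c_1$, and conclude as in Theorem 7. □

## 6 Conclusions

We have studied the $k$-optimal problem for a distribution drawn uniformly from those on a prescribed sample space with two classes, and we have proved the following:

- Exhaustive search is unnecessary for all but a vanishing fraction of the distributions. The optimal subset can be found with $2^{(H+o(1))n}$ evaluations, where $H<h(\kappa)$ depends explicitly on the number of states of the features.
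- With noisy evaluations, $H$ is a sharp threshold. Above it, PC succeeds whp. Below it, every method fails whp, whatever the sizes of the subsets that it evaluates.
- With exact evaluations of subsets of size $k$, the number required is still exponential.

These results count evaluations rather than running time: PC computes a score for every subset, although it evaluates few of them. They also concern the ordering of the risks rather than their size, since under the uniform prior the risks of all the subsets of size $k$ are exponentially close to $1/2$. We leave open whether $H$ is also the optimal exponent for exact evaluations.
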